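# KF-CS Stability: A Short Proof by Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem for Kalman filtered compressive sensing (KF-CS). The setting is that of the original theorem: a sparse Gaussian random walk with well separated support additions and no removals, bounded noise, a restricted isometry condition, a correct initial support, and KF-CS with a suitable threshold, least squares restarts and no deletions. The main step concerns a filter restarted from least squares at a fixed time. Its mean squared distance from the genie-aided filter is the trace of a difference of covariances, and one induction bounds this trace. The resulting stabilization delay is explicit, and is logarithmic in the inverse error tolerance and the inverse failure probability. We also correct a time index in the original statement.

## I. Introduction

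KF-CS [3] tracks a sparse signal with a Kalman filter (KF) on an estimated support, and finds new support elements by compressive sensing (CS) on the filter's residual. Its stability theorem, [1, Theorem 1], concerns a support that only grows. Under the conditions recalled in Sec. III, it says that with high probability KF-CS finds the support and comes close to the genie-aided KF, which is told the support, within a finite delay of each addition. A version for the Dantzig selector is in [2], and an asymptotic version is in [4].

The only proof we know of is that of [1], [2], which treats KF-CS as a wrongly initialized filter. It uses controllability and observability to get convergence of the Riccati recursion, then stability of the limiting filter, then a matrix norm adapted to that filter. Finally it unrolls a perturbed error recursion, conditioned on successful detection.

None of these steps is needed. A filter restarted from least squares (LS) on the true support at a *fixed* time carries its true error covariance. By Pythagoras' theorem, it is therefore enough to compare two covariance matrices. The actual restart time is random, and a union bound takes care of this.

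The ingredients have earlier sources. The thresholding argument in Lemma 1 is from [1], [2], [4], and the orthogonality principle is Kalman's [6]. Our covariance induction is an elementary, one-sided instance of the contraction of the Riccati map, which goes back to Bougerol [7] and to Liverani and Wojtkowski [8]. The work closest to our Lemma 2 is by Park and Tu [9], who use this contraction to compare finite-window and full-history predictors of linear Gaussian systems in Kullback–Leibler divergence. Exponential forgetting in the KF is itself classical; see [10], [11]. Our contribution is to reduce KF-CS stability to these elementary facts, which we prove here. The only nonelementary result we quote is Candès' error bound [5], which [1] also quotes and which defines the threshold in the theorem's hypothesis.

Sec. II gives the model and the filters, Sec. III states and discusses the result, and the Appendix contains the proofs.

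### A. Notation and Problem Definition

We mostly keep the notation of [1]. A prime denotes transpose, $\|\cdot\|$ is the Euclidean norm, and symmetric matrices are compared in the positive semidefinite order. The matrix $A_T$ consists of the columns of $A$ indexed by $T$, and $A_T^\dagger:=(A_T'A_T)^{-1}A_T'$. The diagonal matrix $I_T$ has ones on $T$ and zeros elsewhere. A square matrix is *supported on $T$* if it vanishes outside $T\times T$. We write $\mathcal Q$ for the standard Gaussian tail function and $\lceil\cdot\rceil$ for rounding up.

The restricted isometry constant $\delta_S$ is the least $\delta$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $S$-sparse $v$. The largest $S$ with $\delta_{2S}<\sqrt2-1$ is called $S_{**}$.

The signal $x_t\in\mathbb R^m$ has support $N_t$ and is observed through

$$y_t=Ax_t+w_t,\qquad \mathbb E[w_t]=0,\quad \mathbb E[w_tw_t']=\sigma_{obs}^2I,\quad \sigma_{obs}>0. \tag{1}$$

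The $w_t$ are i.i.d. and independent of the signal. KF-CS outputs estimates $\hat x_t$ and $\hat N_t$. The misses and extras at the start of step $t$ are $\Delta_t:=N_t\setminus\hat N_{t-1}$ and $\Delta_{e,t}:=\hat N_{t-1}\setminus N_t$.

## II. Kalman Filtered CS Residual

### A. Signal Model

The following is Signal Model 3 of [1], with the dynamics of [1, eq. (3)].

***Signal Model 1:*** The supports are deterministic and satisfy $|N_t|\le S_{\max}$. They change only at the times $t_j=t_0+jd$, $j=0,\dots,K-1$, where $t_0\ge1$. At each $t_j$, between $1$ and $S_a$ indices are added and none is removed. Put $t_K:=\infty$. With $x_{-1}:=0$,

$$x_t=x_{t-1}+\nu_t,\qquad \nu_t\sim\mathcal N(0,\Pi_t), \tag{2}$$

where the $\nu_t$ are independent, $\Pi_0=\sigma_{sys,0}^2I_{N_0}$, and $\Pi_t=\sigma_{sys}^2I_{N_t}$ for $t\ge1$, with $\sigma_{sys}>0$.

### B. Genie-Aided Kalman Filter

A *KF step with parameter $Q$* maps $(\hat x_{t-1},P_{t-1})$ to $(\hat x_t,P_t)$ by

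$$\begin{aligned}
M&=P_{t-1}+Q, & G&=MA'(AMA'+\sigma_{obs}^2I)^{-1},\\
\hat x_t&=\hat x_{t-1}+G(y_t-A\hat x_{t-1}),\quad & P_t&=(I-GA)M.
\end{aligned} \tag{3}$$

If $Q=\sigma_{sys}^2I_T$ and the input is supported on $T$, then so is the output. On the $T\times T$ block, the matrix inversion lemma then gives

$$P_t^{-1}=(P_{t-1}+\sigma_{sys}^2I)^{-1}+\sigma_{obs}^{-2}A_T'A_T. \tag{4}$$

The *genie-aided KF* $(\tilde x_t,\tilde P_t)$ starts from $(0,0)$ at time $-1$ and uses $Q=\Pi_t$ at time $t$.

### C. KF-CS with LS Restart

The *LS restart on $T$ at time $t$* is the pair, supported on $T$, given by

$$(\hat x_t)_T=A_T^\dagger y_t,\qquad (P_t)_{T,T}=\sigma_{obs}^2(A_T'A_T)^{-1}. \tag{5}$$

The theorem concerns KF-CS Algorithm 2 of [1] with deletion turned off ($\alpha_{del}=0$). It starts from a set $\hat N_0$ and a pair $(\hat x_0,P_0)$ supported on $\hat N_0$, with $P_0\ge0$. For $t\ge1$, with $T:=\hat N_{t-1}$, it does the following.

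1. Apply (3) with $Q=\sigma_{sys}^2I_T$, and call the resulting estimate $\hat x_{t,init}$.
2. Let $\hat\beta_t$ minimize $\|\beta\|_1$ subject to $\|y_t-A\hat x_{t,init}-A\beta\|\le\xi$. Set $\hat x_{t,CSres}=\hat x_{t,init}+\hat\beta_t$.
3. Set $\hat N_t=T\cup\{i:|(\hat x_{t,CSres})_i|>\alpha\}$.
4. If $\hat N_t=T$, output the pair from step 1. Otherwise output the LS restart on $\hat N_t$.

## III. KF-CS Error Stability

### A. The Stability Result

Fix $\epsilon\in(0,1)$ and $\epsilon_{err}>0$. Let $B_*:=(C_1\xi)^2$, where $C_1$ is the constant of Theorem 2 (Appendix A) for $S=S_{\max}$. The detection delay of [1] is

$$\tau_{det}:=\left\lceil\frac{4B_*}{\sigma_{sys}^2\left[\mathcal Q^{-1}\big((1-\epsilon)^{1/S_a}/2\big)\right]^2}\right\rceil-1. \tag{6}$$

We also use the constants

$$h:=\left\lceil\frac{16B_*}{\sigma_{sys}^2}\right\rceil,\qquad r:=\frac{\sigma_{obs}^2}{1-\delta_{S_{\max}}},\qquad \rho:=\frac{r}{r+\sigma_{sys}^2}, \tag{7}$$

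and the events $E_j:=\{\hat N_t=N_t\text{ for all }t\in[t_j+\tau_{det},\,t_{j+1}-1]\}$. The first lemma is about detection.

**Lemma 1.** Assume Signal Model 1 and the following conditions of [1]:

1. *(initialization)* $\hat N_0=N_0$;
2. *(measurements)* $S_{\max}\le S_{**}$, and $\|w_t\|\le\xi$ for all $t$;
3. *(algorithm)* $\alpha_{del}=0$ and $\alpha=\sqrt{B_*}$;
4. *(signal model)* $d>\tau_{det}$.

Then, for all $t\ge1$, all $j$ and all integers $l\ge1$:

- (a) $\hat N_{t-1}\subseteq\hat N_t\subseteq N_t$, and $\hat N_t$ contains every $i$ with $|(x_t)_i|>2\alpha$;
- (b) $\Pr(E_0\cap\dots\cap E_j)\ge(1-\epsilon)^{j+1}$;
- (c) $\Pr(N_{t_j}\not\subseteq\hat N_{t_j+lh})\le S_{\max}2^{-l}$.

The proof is in Appendix B.

The second lemma involves only linear filters. For a deterministic $s\in[t_j,t_{j+1})$, let $\hat x^{(s)}_t$ be the estimate obtained by an LS restart on $N_{t_j}$ at time $s$, followed by KF steps with $Q=\sigma_{sys}^2I_{N_{t_j}}$. It is defined on every sample path, whatever KF-CS does.

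**Lemma 2.** Assume Signal Model 1 and $\delta_{S_{\max}}<1$. For $t_j\le s\le t<t_{j+1}$,

$$\mathbb E\|\hat x^{(s)}_t-\tilde x_t\|^2\le S_{\max}\,r\,\rho^{\,t-s}. \tag{8}$$

The proof is in Appendix C. Now define $\tau_{KF}:=a+b$, where

$$a:=h\left\lceil\log_2\frac{2S_{\max}}{\epsilon}\right\rceil,\qquad b:=\min\left\{k\in\mathbb Z_{\ge0}:\ \frac{S_{\max}\,r\,\rho^k}{(1-\rho)\,\epsilon_{err}}\le\frac\epsilon2\right\}. \tag{9}$$

**Theorem 1 (KF-CS Stability).** Let $\text{diff}_t:=\hat x_t-\tilde x_t$. Under the assumptions of Lemma 1:

1. $\Pr(\|\text{diff}_t\|^2\le\epsilon_{err})>1-\epsilon$ for every $j=0,\dots,K-1$ and every $t\in[t_j+\tau_{KF},\,t_{j+1}-1]$. In particular, this holds for $t\in[t_j+\tau_{det}+\tau_{KF},\,t_{j+1}-1]$.
2. $\Pr(|\Delta_t|\le S_a\text{ and }|\Delta_{e,t}|=0\text{ for all }t\ge1)\ge(1-\epsilon)^K$.
3. $\Pr(\hat N_t=N_t\text{ for all }t\in[t_j+\tau_{det},\,t_{j+1}-1]\text{ and all }j)\ge(1-\epsilon)^K$.

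The proof is in Appendix D.

### B. Discussion

*Comparison with [1].* There, $\tau_{KF}$ is only shown to exist and may depend on the support. Here it is explicit and the same for all supports. The further assumption $d>\tau_{det}+\tau_{KF}$ of [1] is needed only to make the second interval in claim 1 nonempty. Claim 1 holds with the given $\epsilon$, whereas the proof in [1] enlarges $\epsilon$ and drops higher order terms, and [2] obtains $(1-\epsilon)^{j+2}$. Our proof of claim 1 does not use condition 4. Since $t_K=\infty$, it follows that $\text{diff}_t\to0$ in probability.

*The time index in claim 3.* In [1] this claim is printed with $|\Delta|=|\Delta_e|=0$ in place of $\hat N_t=N_t$. The proof there bounds the probability of $\bigcap_jE_j$, which is exactly our claim 3, so misses are counted after the update at time $t$. If they are counted before it, the printed claim can fail at the left endpoint: for small $\xi$ we have $\tau_{det}=0$, while $\Delta_{t_j}$ is never empty. Claim 3 gives $\Delta_t=\Delta_{e,t}=\emptyset$ at all other points of the intervals. Remark 1 in Appendix B covers the endpoint too when $\epsilon$ is small enough.

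*Variants of the model.* The text of [1] allows some other readings, to which the same proof applies.

- If the added indices are random and independent of the signal values and the noise, condition on them. No constant depends on them.
- Suppose new coefficients start with variance $\sigma_{sys,0}^2$, in both the signal and the genie-aided KF. Claim 1 is unaffected, since only Lemma 1(b) uses the starting variance. Claims 2 and 3 are unaffected if $\sigma_{sys,0}\ge\sigma_{sys}$, and otherwise hold with $\tau_{det}+1$ in place of $\tau_{det}$.
- Suppose $\hat N_0=N_0$ is only an event of probability $p>0$ determined at time $0$. Then the theorem holds conditionally on this event, with $p\,\epsilon_{err}$ in place of $\epsilon_{err}$ in (9). Indeed, Lemma 1 holds conditionally, and one includes the event on the left of (12) below and divides by $p$.

## Appendix

### A. Some Definitions and Useful Theorems

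**Theorem 2** (Candès [5], noisy recovery of sparse vectors). Let $\delta_{2S}<\sqrt2-1$, let $\beta$ be $S$-sparse, and let $y=A\beta+w$ with $\|w\|\le\xi$. Every minimizer $\hat\beta$ of $\|v\|_1$ subject to $\|y-Av\|\le\xi$ satisfies $\|\hat\beta-\beta\|\le C_1\xi$, where $C_1>0$ depends only on $\delta_{2S}$.

Call a pair $(\hat x_t,P_t)$ *calibrated* if $\hat x_t$ is a fixed linear function of $y_0,\dots,y_t$ and its error $e_t:=x_t-\hat x_t$ satisfies $\mathbb E[e_te_t']=P_t$. The next lemma is standard [6]. We include the proof to show that Gaussian noise is not required.

**Lemma 3.** A KF step with $Q=\Pi_t$ maps a calibrated pair to a calibrated pair. If, in addition, $e_{t-1}$ is uncorrelated with $y_0,\dots,y_{t-1}$, then $e_t$ is uncorrelated with $y_0,\dots,y_t$.

*Proof.* The vector $g:=e_{t-1}+\nu_t$ has covariance $M$. Put $v:=y_t-A\hat x_{t-1}=Ag+w_t$, so that $e_t=g-Gv$. Then
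$$\mathbb E[e_tv']=MA'-G(AMA'+\sigma_{obs}^2I)=0,$$
and hence $\mathbb E[e_te_t']=\mathbb E[e_tg']=(I-GA)M$. Under the additional assumption, $e_{t-1}$, $\nu_t$ and $w_t$ are uncorrelated with $y_0,\dots,y_{t-1}$, and therefore so is $e_t$. It is then also uncorrelated with $y_t=v+A\hat x_{t-1}$. ∎

By induction from $t=-1$, the genie-aided KF is calibrated, and $x_t-\tilde x_t$ is uncorrelated with $y_0,\dots,y_t$.

### B. Proof of Lemma 1

(a) The sets $\hat N_t$ increase by construction. Suppose $\hat N_{t-1}\subseteq N_{t-1}$, which is true for $t=1$. Then $\beta:=x_t-\hat x_{t,init}$ is supported on $N_t$, and $y_t-A\hat x_{t,init}=A\beta+w_t$. Theorem 2 gives $\|\hat x_{t,CSres}-x_t\|\le\alpha$. So step 3 selects no index outside $N_t$, and selects every index with $|(x_t)_i|>2\alpha$. This completes the induction.

(b) Let $H_j$ be the event that every coefficient added at $t_j$ exceeds $2\alpha$ in magnitude at time $t_j+\tau_{det}$. At that time these coefficients are independent $\mathcal N(0,(\tau_{det}+1)\sigma_{sys}^2)$ variables. So, by (6),
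$$\Pr(H_j)\ge\left[2\mathcal Q\!\left(\frac{2\alpha}{\sigma_{sys}\sqrt{\tau_{det}+1}}\right)\right]^{S_a}\ge1-\epsilon .$$
The events $H_j$ involve disjoint sets of coordinates of the signal, so they are independent. By (a), $H_0\cap\dots\cap H_j\subseteq E_0\cap\dots\cap E_j$.

(c) Fix $i\in N_{t_j}$. Given the signal up to a time $u\ge t_j$, the value $(x_{u+h})_i$ is Gaussian with variance $h\sigma_{sys}^2\ge16\alpha^2$. Its density is at most $1/(4\alpha\sqrt{2\pi})$, so it lies in $[-2\alpha,2\alpha]$ with conditional probability less than $1/2$. By (a), $i\notin\hat N_{t_j+lh}$ requires this to happen at each of the times $t_j+h,\dots,t_j+lh$. That has probability at most $2^{-l}$. Sum over $i$. ∎

*Remark 1 (not needed for Theorem 1).* Take $l=\lceil\log_2(S_a/\epsilon)\rceil$. In (b), let $H_j$ instead say that each coefficient added at $t_j$ exceeds $2\alpha$ in magnitude at some time up to $t_j+lh$. These events are again independent, and the argument for (c) gives $\Pr(H_j)\ge1-\epsilon$. So (b) also holds with $lh$ in place of $\tau_{det}$. With the other parameters fixed, $\tau_{det}$ grows like $\epsilon^{-2}$, so $lh<\tau_{det}$ for all small $\epsilon$. For such $\epsilon$, claim 3 also holds with $\Delta_t=\Delta_{e,t}=\emptyset$ on the whole of each interval.

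### C. Proof of Lemma 2

Restrict all state vectors and covariances to $N:=N_{t_j}$. Write $q:=\sigma_{sys}^2$ and $R:=\sigma_{obs}^2(A_N'A_N)^{-1}\le rI$. Let $P_t$ be the matrix computed along with $\hat x_t^{(s)}$.

The LS error $x_s-\hat x_s^{(s)}=-A_N^\dagger w_s$ has covariance $R=P_s$. So the restarted filter is calibrated at time $s$, and by Lemma 3 it stays calibrated for $s\le t<t_{j+1}$. The vector $\tilde x_t-\hat x^{(s)}_t$ is linear in $y_0,\dots,y_t$, hence uncorrelated with $x_t-\tilde x_t$. These two vectors sum to $x_t-\hat x_t^{(s)}$, so Pythagoras' theorem gives

$$\mathbb E\|\hat x^{(s)}_t-\tilde x_t\|^2=\operatorname{tr}(P_t-\tilde P_t). \tag{10}$$

By (4), both $P_t$ and $\tilde P_t$ evolve by the map $X\mapsto((X+qI)^{-1}+R^{-1})^{-1}$. In particular $P_t\le R\le rI$, and the bound $P_t\le rI$ is equivalent to $P_t\le\rho(P_t+qI)$. We claim that

$$\tilde P_t\ge(1-\rho^{t-s})P_t. \tag{11}$$

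For $t=s$ this says $\tilde P_s\ge0$. Suppose it holds at $t$, with $t+1<t_{j+1}$, and put $c:=1-\rho^{t+1-s}\in(0,1)$. Then
$$\tilde P_t+qI\ \ge\ P_t+qI-\rho^{t-s}P_t\ \ge\ c\,(P_t+qI).$$
Inversion reverses the order of positive definite matrices, so
$$\tilde P_{t+1}^{-1}\ \le\ c^{-1}(P_t+qI)^{-1}+R^{-1}\ \le\ c^{-1}P_{t+1}^{-1}.$$
Inverting again gives (11) at $t+1$.

By (11), the right side of (10) is at most $\rho^{t-s}\operatorname{tr}P_t\le S_{\max}\,r\rho^{t-s}$. ∎

### D. Proof of Theorem 1

*Claim 1.* Fix $t\in[t_j+\tau_{KF},\,t_{j+1}-1]$. Put $N:=N_{t_j}$ and $u:=t_j+a$, so that $t-u\ge b$. By Lemma 1(a), (c) and the choice of $a$, we have $\Pr(\hat N_u\ne N)\le\epsilon/2$.

Suppose $\hat N_u=N$, and let $s$ be the first time with $\hat N_s=N$. Since $\hat N_{t_j-1}\subseteq N_{t_j-1}\subsetneq N$, we have $t_j\le s\le u$. KF-CS makes an LS restart on $N$ at time $s$. By Lemma 1(a), its support estimate then equals $N$ through time $t$. Thus, on this sample path, $\hat x_t$ is one of the vectors $\hat x_t^{(t_j)},\dots,\hat x_t^{(u)}$.

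Lemma 2 applies because $\delta_{S_{\max}}\le\delta_{2S_{\max}}<1$. The union bound, Markov's inequality and (8) give

$$\begin{aligned}
\Pr\big(\|\text{diff}_t\|^2>\epsilon_{err},\ \hat N_u=N\big)
&\le\sum_{s=t_j}^{u}\Pr\big(\|\hat x^{(s)}_t-\tilde x_t\|^2>\epsilon_{err}\big)\\
&\le\sum_{s=t_j}^{u}\frac{S_{\max}\,r\,\rho^{t-s}}{\epsilon_{err}}
\ <\ \frac{S_{\max}\,r\,\rho^{t-u}}{(1-\rho)\,\epsilon_{err}}\ \le\ \frac\epsilon2 .
\end{aligned} \tag{12}$$

Adding the two bounds gives $\Pr(\|\text{diff}_t\|^2>\epsilon_{err})<\epsilon$.

*Claims 2 and 3.* Claim 3 is Lemma 1(b) with $j=K-1$. By Lemma 1(a), $\Delta_{e,t}$ is always empty, and $\hat N_t=N_0$ for $t<t_0$, so $\Delta_t$ is empty for $1\le t<t_0$. On $E_0\cap\dots\cap E_{K-1}$ we have $\hat N_{t_j-1}=N_{t_j-1}$ for every $j$, because $d>\tau_{det}$. Hence, for $t\in[t_j,t_{j+1})$, the set $\Delta_t$ is contained in $N_{t_j}\setminus N_{t_j-1}$, which has at most $S_a$ elements. This proves claim 2. ∎

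## References

[1] "KF-CS: Compressive sensing on Kalman filtered residual," manuscript; the version of [2] that uses basis pursuit denoising and also presents KF-ModCS.

[2] N. Vaswani, "KF-CS: Compressive sensing on Kalman filtered residual," arXiv:0912.1628.

[3] N. Vaswani, "Kalman filtered compressed sensing," in *IEEE Intl. Conf. Image Processing*, 2008. arXiv:0804.0819.

[4] N. Vaswani, "Analyzing least squares and Kalman filtered compressed sensing," arXiv:0903.5074, 2009.

[5] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 589–592, 2008.

[6] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Engineering*, vol. 82, pp. 35–45, 1960.

[7] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, pp. 942–959, 1993.

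[8] C. Liverani and M. P. Wojtkowski, "Generalization of the Hilbert metric to the space of positive definite matrices," *Pacific J. Math.*, vol. 166, pp. 339–355, 1994.

[9] S. Park and S. Tu, "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026.

[10] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, pp. 20–32, 1981.

[11] M. Kozdoba, J. Marecek, T. Tchrakian and S. Mannor, "On-line learning of linear dynamical systems: Exponential forgetting in Kalman filters," arXiv:1809.05870, 2018.
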